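# Topological Entropy and the Least Nonlinearity of Exact Koopman Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic system cannot be described exactly by finitely many observables that evolve linearly, so data-driven methods look for observables that evolve as linearly as possible. Here we determine how close to linear an exact description with $N$ variables can be. We write a model as $x_{n+1}=Ax_n+\gamma(x_n)$ with $A$ orthogonal, and measure its nonlinearity by the Lipschitz constant of $\gamma$. For every $C^\infty$ map on a compact invariant set, invertible or not, the least nonlinearity is $(2h+o(1))/N$, where $h$ is the topological entropy. This rate is achieved by continuous observables of the inverse-limit system and a clock, the binary adding machine. They include the state itself and make the model conjugate to the product of these two systems. The same law holds for every continuous surjection of finite entropy on a compact metric space, if hidden variables and a continuous readout are allowed. We also give explicit causal observables, again with a clock, that embed the inverse limits of all $\Lambda$-Lipschitz surjections of compact subsets of the $d$-cube, with nonlinearity of the optimal order $d\log\Lambda/N$ for $\Lambda\ge2$.

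**Keywords** Koopman operator, Inverse limit, Topological entropy, Causal embedding, Functional complexity.

## Introduction

The choice of variables often decides whether a law of motion looks simple or complicated. Delay coordinates [1] and the states of suitable reservoirs [2] provide variables from which an observed system can be recovered exactly, but they leave a map to be learnt that may be as nonlinear as the original. The Koopman operator [3, 4] provides linear evolution, but on an infinite-dimensional space. Exact finite-dimensional linear descriptions exist only for very restricted dynamics [5], and never when the entropy is positive. Recent studies of how Koopman models improve with their dimension bound approximation errors or spectral residuals [6, 7].

Manjunath and de Clercq [8] posed the challenge of finding observables that guarantee exact reconstruction and also lower the complexity of the map to be learnt. They proposed observables of the inverse-limit system, that is, functions of the whole past, and obtained a conjugacy for invertible maps. They found numerically that the resulting map becomes more linear as observables are added. This raises two questions. Does the nonlinearity tend to zero while reconstruction stays exact? If so, what is the best rate, and which property of the system sets it?

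A lower bound comes from Kushnirenko's inequality, which bounds entropy by dimension times the logarithm of a Lipschitz constant [9, Theorem 3.2.9], in the two-sided form used by Fathi [10]. The closest converse known to us is due to Roth and Roth [11]. For linear maps of tori and positively expansive maps, they construct metrics that nearly attain the one-sided inequality. These are abstract metrics, and they do not provide coordinates in which the map is nearly linear.

We show that the two-sided bound is asymptotically attained in Euclidean space, including its constant. The number of variables times the least nonlinearity tends to twice the entropy. Complete proofs are in the Supporting Information that follows the references.

## Exact Models and the Koopman Operator

A dynamical system $(U,T)$ is a continuous surjection of a compact metric space, and $h$ denotes its topological entropy. An *exact model in $\mathbb R^N$* consists of a map

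$$F(x)=Ax+\gamma(x),\qquad A\text{ orthogonal},\quad \gamma:\mathbb R^N\to\mathbb R^N\text{ Lipschitz},\tag{1}$$

a compact set $X=F(X)$, and a continuous surjective *readout* $\Gamma:X\to U$ with $\Gamma\circ F=T\circ\Gamma$. Its *nonlinearity* is the Euclidean Lipschitz constant of $\gamma$. Let $\varepsilon_N(T)$ be the infimum of the nonlinearities of all exact models in $\mathbb R^N$.

The Koopman operator of an invertible measure-preserving system is unitary, so it acts by an orthogonal matrix on any finite-dimensional invariant space of real observables. This is why we take $A$ orthogonal. Some such normalization is necessary. For a Lipschitz map $T$, the variables $(u,\beta Tu)$ with $\beta$ small make $\gamma$ as small as we like by making $A$ large.

Every system satisfies

$$\varepsilon_N(T)\ \ge\ 1-e^{-2h/N}.\tag{2}$$

A model with nonlinearity below one is invertible, so its state determines a whole past orbit of $T$. The inverse limit $\widehat U_T$ therefore cannot be avoided. We write its points as full orbits $u=(u_t)_{t\in\mathbb Z}$, $u_{t+1}=Tu_t$, which is equivalent to giving $(\dots,u_{-1},u_0)$. The shift on it is $\widehat T$.

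We also use a *clock*, the map $\omega\mapsto\omega+1$ on the 2-adic integers $\mathbb Z_2$. It records time modulo every power of two, has zero entropy, and does not depend on $T$. The *clocked inverse limit* is

$$S(u,\omega)=(\widehat Tu,\ \omega+1)\quad\text{on }\ \widehat U_T\times\mathbb Z_2 .$$

For $U\subset\mathbb R^d$, a *lifting* is a continuous injective map $\Phi:\widehat U_T\times\mathbb Z_2\to\mathbb R^N$ whose first $d$ coordinates are $u_0$ and which satisfies

$$\Phi\circ S=A\Phi+\gamma\circ\Phi$$

with $A,\gamma$ as in (1). Its coordinates are $N$ observables on which the Koopman operator of $S$ acts by $A$, up to the term $\gamma$. A lifting is an exact model that is conjugate to $S$ and has a linear readout. Let $\varepsilon_N^{\rm lift}(T)\ge\varepsilon_N(T)$ be the infimum of the nonlinearities of liftings in $\mathbb R^N$.

**Theorem 1.** *Let $U\subset\mathbb R^d$ be compact, let $T$ be $C^\infty$ on a neighborhood of $U$, and let $T(U)=U$. Then*

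$$\lim_{N\to\infty}N\,\varepsilon_N^{\rm lift}(T)=2h,$$

*where $h$ is the entropy of $T$ on $U$.*

No invertibility, hyperbolicity or genericity is assumed. The theorem covers smooth maps of compact manifolds, after embedding them in Euclidean space, and compact invariant sets of the Hénon map and the sampled Lorenz flow. For the logistic map $4u(1-u)$, the least nonlinearity is asymptotic to $(2\log2)/N$.

Smoothness can be dropped if the model may carry hidden variables and the readout need only be continuous.

**Theorem 2.** *Let $(U,T)$ be any dynamical system of finite entropy $h$. If $N\ge6$ and $2h<(N-5)\log2$, then*

$$1-e^{-2h/N}\ \le\ \varepsilon_N(T)\ \le\ e^{2h/(N-5)}-1 .$$

*In particular $h=\tfrac12\lim_N N\varepsilon_N(T)$.*

A system of finite entropy need not be a factor of any subshift on a finite alphabet [12]. Theorem 2 therefore cannot be reduced to a construction for shifts.

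## Universal Observables and Forecasting

The observables in Theorem 1 depend on $T$. One fixed set can serve a whole class of maps and still achieve the order $1/N$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Given $d\ge1$, $\Lambda\ge2$ and $0<\varepsilon<1$, there are $N\le C_0\,d\log\Lambda/\varepsilon$ and an explicit continuous $\mathbb R^N$-valued function $\Phi(\dots,u_{-1},u_0;\omega)$ of past inputs in $[0,1]^d$ and the clock. For every compact $U\subset[0,1]^d$ and every $\Lambda$-Lipschitz surjection $T$ of $U$, this function restricts to a lifting of nonlinearity at most $\varepsilon$.*

The class contains a product of zigzag maps with entropy $d\log\lfloor\Lambda\rfloor$. By (2), the bound on $N$ is optimal up to the value of $C_0$ when $\varepsilon\le1/2$. Theorem 3 also embeds the inverse limits of non-invertible maps, for which the construction in [8] guarantees only a semi-conjugacy.

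These observables are causal filters, and we do not realize them as states of a finite-dimensional driven system. For invertible maps, an elementary argument stays within the framework of [8] and needs no clock, at the cost of the optimal rate. Recall that a driven system $x_{n+1}=g(u_n,x_n)$ has the *unique solution property* if each bi-infinite input has exactly one solution. It is *state-input invertible* if $x_n$ and $x_{n+1}$ determine $u_n$.

**Proposition 4.** *Given $d,\Lambda,\varepsilon$ as above, there is a finite-dimensional driven system with both properties and a permutation matrix $A$ such that the following holds. For every homeomorphism $T$ of a compact $U\subset[0,1]^d$ with $T^{\pm1}$ both $\Lambda$-Lipschitz, the driven state embeds $U$ and evolves by (1) with nonlinearity at most $\varepsilon$.*

In a model of nonlinearity $\varepsilon$, an error in the model state grows by at most the factor $1+\varepsilon$ per step. The models in Theorems 1–3 have $A=I$. They can also be chosen globally dissipative, in the sense that every orbit in $\mathbb R^N$ eventually stays in one bounded set (Lemma 1).

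## Methods

The constructions store segments of an orbit at different amplitudes. Each amplitude changes by a factor of about $e^{\pm\eta}$ per step, which produces nonlinearity about $\eta$. In $n$ steps, $M$ coordinates then bring about $e^{M\eta n}$ distinguishable states into view. The future needs $M\approx h/\eta$ coordinates and the past needs as many again, which explains the factor two.

The difficulty is to retain every scale of resolution in finitely many coordinates without wasting a constant factor. Reusing coordinates across well-separated scales is Assouad's idea [13], and the local lemma was used for such embeddings by Naor and Neiman [14], among others. The doubling storage zones resemble those of Hennie and Stearns [15].

For Theorem 1 we combine these ideas with a code in two parts. A large part determines an orbit segment up to a short list, as in list decoding [16]. A small part resolves the list and the fine detail, and Yomdin's theory [17–19] makes its dimension negligible. Segments pass from one storage zone to the next at staggered times, so that only a small fraction is duplicated at once.

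## Discussion

Exact reconstruction is compatible with arbitrarily small nonlinearity, and entropy fixes the cost. For smooth systems of positive entropy, about $2h/\varepsilon$ observables are necessary and sufficient for nonlinearity $\varepsilon$, as $\varepsilon\to0$. To leading order, the dimension of the system and its largest Lyapunov exponent do not enter separately. Allowing arbitrary hidden variables does not improve the constant.

The results have limits. The observables are continuous but generally not smooth, as must be expected, since bi-Lipschitz coordinates preserve expansion rates. We do not estimate the data needed to learn $\gamma$, and we do not show that $X$ is itself an attractor. We also leave open whether Theorem 1 holds without the clock.

# Supporting Information

## 1. The Lower Bound and Slow Functions

**Proof of (2).** Consider a model of nonlinearity $\varepsilon<1$. Both $F$ and $F^{-1}$ are $L$-Lipschitz on $X$, with $L=(1-\varepsilon)^{-1}$. If $Y\subset X$ is $(2n+1,r)$-separated for $F$, then the points of $F^n(Y)$ are $rL^{-n}$ apart. Hence $\#Y\le C_rL^{nN}$. Since $T$ is a factor of $F|_X$, we get $h\le\frac N2\log L$. ∎

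Let $S$ be a homeomorphism of a compact metric space $Z$. For a pair $z,z'$ and a vector-valued function $f$, write $\Delta f=f(z)-f(z')$ and $\dot f=f\circ S-f$. Call $f$ *$\varepsilon$-slow* if $|\Delta\dot f|\le\varepsilon|\Delta f|$ for every pair.

**Lemma 1.** *Let $\Phi:Z\to\mathbb R^N$ be continuous, injective and $\varepsilon$-slow, with $0<\varepsilon<1$.*

*(a) There is an $\varepsilon$-Lipschitz $\gamma$ with $\Phi\circ S=\Phi+\gamma\circ\Phi$ and $\gamma(x)=-\varepsilon x/2$ outside a ball.*

*(b) If $S$ is a clocked inverse limit and $|\Delta u_0|+|\Delta u_1|\le C|\Delta\Phi|$, then $(u_0,R\Phi)$ is $(\varepsilon+C/R)$-slow.*

*Proof.* Set $\gamma(\Phi(z))=\dot\Phi(z)$, and set $\gamma(x)=-\varepsilon x/2$ outside a sufficiently large ball. This partial map is $\varepsilon$-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^N$ with the same constant. Part (b) is the triangle inequality. ∎

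**Lemma 2.** *Let $R_0<R_1<\cdots$ be powers of two with $R_0\ge2$, and let $a_i>0$ satisfy $\sum_{i>j}a_i\le a_j/R_j$ for all $j$. Then*

$$\mathcal C(\omega)=\sum_ia_i\exp(2\pi\mathrm i\,\omega/R_i)$$

*is $6\pi/R_0$-slow. If $I$ is the least index with $\omega\not\equiv\omega'\pmod{R_I}$, then $|\Delta\mathcal C|\ge2a_I/R_I$.*

*Proof.* The $I$th term has a difference of size $b\ge4a_I/R_I$. Earlier terms contribute nothing, and later ones contribute at most $b/2$ in total. So $|\Delta\mathcal C|\ge b/2$ and $|\Delta\dot{\mathcal C}|\le(2\pi/R_0)(3b/2)$. ∎

## 2. Proof of Theorem 1

In view of (2), only the upper bound remains.

### Covering numbers

We use Yomdin's reparametrization theorem [17, 18] in the form that underlies Buzzi's proof of asymptotic $h$-expansiveness [19]:

> Let $f$ be a $C^\infty$ self-map of a compact $d$-manifold and let $\delta>0$. There are $r_1,C>0$ such that, for all $n$, each Bowen ball of order $n$ and radius $r_1$ is covered by the images of at most $Ce^{\delta n}$ maps $\psi$ of the unit $d$-cube with $\|D(f^t\circ\psi)\|\le1$ for $0\le t<n$.

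Using a cutoff, extend $T|_U$ to a smooth map of a large flat torus. Let

$$\mathcal O_n=\{(u,Tu,\dots,T^{n-1}u):u\in U\}\subset\mathbb R^{dn},$$

with the maximum norm $\|\cdot\|$. Subdividing the cubes gives $r_0,C>0$ such that, for all $n$ and $0<r\le1$:

- **(Y1)** Every subset of $\mathcal O_n$ of diameter at most $4r_0$ is covered by $Ce^{\delta n}r^{-d}$ sets of diameter at most $r$.
- **(Y2)** $\mathcal O_n$ is covered by $Ce^{(h+2\delta)n}r^{-d}$ sets of diameter at most $r$.

The second statement follows from the first and the definition of $h$.

### A code in two parts

**Lemma 3.** *Let $\lambda=e^{-\eta}<1$, let $q\ge2$ be an integer, and let $E\ge q^2$. Take integers*

$$p>\Big(1+\frac1q\Big)\Big(\frac{h+2\delta}{\eta q^2}+d\Big),\qquad p'>\frac{2\delta}\eta+2d(E+1).$$

*For all large $n$ there are maps $P_n:\mathcal O_n\to\mathbb R^p$ and $Q_n:\mathcal O_n\to\mathbb R^{p'}$, bounded by $1$, with Lipschitz constants at most $\lambda^{-n}$ and $\lambda^{-(E+1)n}$ respectively, with the following property. If $\|a-b\|\ge\lambda^{En}$, then either*

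*(i) $|Q_n(a)-Q_n(b)|\ge\lambda^n$, or*

*(ii) $\|a-b\|>r_0$ and $|P_n(a)-P_n(b)|\ge\lambda^{q^2n}$.*

*Proof.* A *random map of mesh $r$* is defined as follows. Take the cubical grid of side $r$ in $\mathbb R^{dn}$, and triangulate each cube by the order of the coordinates. Give the vertices independent uniform values in the unit ball of $\mathbb R^k$, and interpolate linearly.

Such a map has Lipschitz constant at most $2dn/r$. Its value at $a$ depends only on vertices within $r$ of $a$. Some barycentric coordinate of $a$ is at least $1/(dn+1)$, so the value lies in a given ball of radius $s$ with probability at most $((dn+1)s)^k$.

*The map $P$.* Use mesh $r=r_0/5$ and put $s=\lambda^{q^2n}$. By (Y2), $\mathcal O_n$ has an $s/n^2$-net with at most $e^{(h+2\delta+dq^2\eta+o(1))n}$ points. Consider $q+1$ net points that are pairwise more than $2r$ apart. Their values are independent, so all lie within $5s$ of the first with probability at most $(5(dn+1)s)^{pq}$. By the choice of $p$ and a union bound, we can fix $P$ for which this never happens.

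Approximating by net points shows that no set $\{b:|P(b)-P(a)|\le2s\}$ contains $q+1$ points pairwise more than $r_0/2$ apart. Each such set is therefore covered by $q$ sets of diameter at most $r_0$.

*The map $Q$.* Use mesh $r'=\lambda^{En}/5$. Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal O_n$, where $\rho=r'\lambda^n/n^2$. By (Y1), a set of diameter at most $4r_0$ contains at most

$$G=e^{(\delta+d(E+1)\eta+o(1))n}$$

points of $\mathcal N$. Call $a,b\in\mathcal N$ *confusable* if $\|a-b\|>2r'$ and either $\|a-b\|\le2r_0$ or $|P(a)-P(b)|\le2s$. Each point is confusable with at most $(q+1)G$ others.

For a confusable pair, the event $|Q(a)-Q(b)|\le2\lambda^n$ has probability at most $(2(dn+1)\lambda^n)^{p'}$. It is mutually independent of all but at most $2(q+1)G^2$ of the other such events. The Lovász local lemma [21] says that all events can be avoided if $e$ times the probability bound times one plus this degree is at most $1$. By the choice of $p'$, this holds for large $n$. Fix such a $Q$.

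Suppose $\|a-b\|\ge5r'$ and (ii) fails. Since $\rho\le s/n^2$, the nearest points of $\mathcal N$ to $a$ and $b$ are confusable. Hence $|Q(a)-Q(b)|\ge2\lambda^n-4d\lambda^n/n\ge\lambda^n$. ∎

### The observables

Fix a power of two $q\ge32$ and put $D=q^2+13q$. For each *label* $c\in\mathbb Z/8\times\mathbb Z/2q^2$, choose a unit vector $g_c\in\mathbb R^D$ so that any $D$ of them are linearly independent. Let $g_c^\pm$ be the copies of $g_c$ in the first two summands of $\mathbb R^D\oplus\mathbb R^D\oplus\mathbb R\xi$, where $\xi$ is a unit vector.

Call a family *admissible* if it arises from at most $D$ distinct $g_c^+$ and at most $D$ distinct $g_c^-$ by moving at most one vector along the quarter circle joining it to $\xi$. Admissible families are linearly independent. By compactness there is $\kappa\ge1$, depending only on $q$, such that

$$\sum_k|y_k|\le\kappa\Big|\sum_kv_k\otimes y_k\Big|\tag{3}$$

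for every admissible family $(v_k)$ and all vectors $y_k$ in any Euclidean space.

Put $\nu=1/(q\kappa)$, choose a power of two $B\ge q^4/\nu$, and set $K=4q^2$ and $E=4KB$. These constants depend only on $q$. Next fix $\delta>0$ and $0<\eta\le1/4$, put $\lambda=e^{-\eta}$, and take the least $p,p'$ allowed in Lemma 3. Finally let $m$ be a large power of two, and write

$$n_i=2^im,\qquad L_i=q^2n_i .$$

The symbols $O$ and $o$ refer to $m\to\infty$, uniformly over pairs.

At $z=(u,\omega)$, a *window of level $i$* is an integer interval $W=[t,t+n_i)$ with $\omega+t\equiv0\pmod{n_i}$. It has an *index* $\iota=(\omega+t)/n_i$ and a *content* $u_W\in\mathcal O_{n_i}$. It lies in a unique window $W^*$ of level $i+1$. On passing from $z$ to $Sz$, the position $t$ drops by one, while the index and content stay the same.

Set $\theta(W)=0$ at level $0$, and otherwise

$$\theta(W)=Bn_i\big(1+(\iota\bmod q)/q\big).$$

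Then $\theta(W)<\theta(W^*)<4Bn_i$. The *lag* of $W$ is

$$\operatorname{lag}=\nu\operatorname{dist}\big(|t|,[\theta(W),\theta(W^*)]\big).$$

The function $\Phi$ has three orthogonal parts.

*Large terms.* Each window with $\operatorname{lag}\le2L_i$ contributes

$$\lambda^{|t|-L_i+\operatorname{lag}}\;v\otimes P_{n_i}(u_W).$$

Its label is $c=(i\bmod8,\ \iota\bmod2q^2)$. The direction $v$ is $g_c^+$ if $t>0$ and $g_c^-$ if $t\le0$. The one exception is that, for $i=0$ and $|t|<m/4$,

$$v=\sin(2\pi|t|/m)\,g_c^\pm+\cos(2\pi t/m)\,\xi .$$

Since $2L_i/\nu\le2Bn_i/q^2$, a large term has $|t|\le5Bn_i$, and also $|t|\ge Bn_i/2$ if $i\ge1$.

*Small terms.* Put $b_0=0$ and $b_i=Bn_i$ for $i\ge1$. Each window with $|t|<16Bn_i$ contributes

$$\lambda^{\max(|t|,b_i)+\nu(|t|-8Bn_i)_+}\;Q_{n_i}(u_W).$$

This is placed in one of $256B$ orthogonal copies of $\mathbb R^{p'}$, the one numbered $(i\bmod8,\ \iota\bmod32B)$.

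*The clock.* Use Lemma 2 with $R_i=32Bn_i$, $a_0=\lambda^{-2L_0}$, and $a_i=\lambda^{Bn_i/8}$ for $i\ge1$.

Each level has $O(1)$ terms and depends on $\omega$ only modulo $R_i$. At levels $i\ge1$ all weights are at most $\lambda^{Bn_i/4}$. Thus $\Phi$ is continuous. We show that it is injective and $(\varepsilon_*+o(1))$-slow, where

$$\varepsilon_*=e^\eta-1+2\eta/q .$$

### Step 1: the scale of a pair

Take distinct points $(u,\omega)$ and $(u',\omega')$. Let $I$ be as in Lemma 2, with $I=\infty$ if $\omega=\omega'$.

If $I=0$, then $|\Delta\mathcal C|\ge2\lambda^{-2L_0}/R_0$, while all other terms sum to $O(\lambda^{-L_0})$. The slowness inequality follows and $|\Delta\Phi|\ge1$. Assume from now on that $I\ge1$, and define

$$\ell_0=\min_{t\in\mathbb Z}\max\Big(|t|,\ \frac{\log\|u_t-u'_t\|}{K\log\lambda}\Big),\qquad \ell=\min(\ell_0,\,Bn_I/8),$$

$$\bar n=\max(m,\ell/B),\qquad\varphi=\lambda^{\ell+2\bar n},\qquad n_i^*=\max(\bar n,n_i).$$

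Here $\ell_0=\infty$ if $u=u'$, but $\ell$ is always finite. Call a window *inner* if it lies in $(-\ell,\ell)$. An inner window satisfies

$$\|u_W-u'_W\|\le\lambda^{K\ell},\qquad n_i^*\le3\ell.\tag{4}$$

A window that is not inner has $|t|\ge\ell-n_i$.

We consider all terms present at $z$ or at $Sz$. Call a term of level $i$ *negligible* if its contributions to $\Delta\Phi$ and $\Delta(\Phi\circ S)$ are $O(\lambda^{\ell+3n_i^*})$. There are $O(\log\bar n)$ levels with $n_i\le\bar n$, and the bounds for the other levels decrease geometrically. So all negligible terms together contribute $o(\varphi)$.

Levels $i\ge I$ are negligible, since there $n_i^*=n_i$ and $Bn_i/4\ge\ell+3n_i$. At levels $i<I$ the two points have the same windows, weights, directions and copies. We compare those levels term by term.

### Step 2: one difference is at least $\varphi$

If $\ell=Bn_I/8$, then $|\Delta\mathcal C|\ge2\lambda^\ell/(256B\bar n)\ge\varphi$.

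Otherwise $\ell=\ell_0$, and there is $t^*$ with $|t^*|\le\ell$ and $\|u_{t^*}-u'_{t^*}\|\ge\lambda^{K\ell}$. Among the nested windows containing $t^*$, choose $W$ with $\theta(W)\le\ell<\theta(W^*)$. Its level $i$ satisfies

$$i<I,\qquad n_i\le\bar n,\qquad b_i\le\ell<4Bn_i,\qquad |t|\le\ell+n_i .$$

Since $K\ell\le En_i$, Lemma 3 applies to the two contents of $W$.

In case (i), the small term of $W$ has difference at least $\lambda^{\ell+2n_i}\ge\varphi$.

In case (ii), $W$ is not inner, by (4) and $\lambda^{Km/3}<r_0$. Hence $\big||t|-\ell\big|\le n_i$, and the lag is at most $n_i$. The large term then has difference at least $\lambda^{\ell+2n_i-L_i}\lambda^{L_i}\ge\varphi$.

### Step 3: the main large terms form an admissible family

The large term of an inner window is negligible. Indeed, (4) bounds its difference by $O(\lambda^{K\ell-L_i-n_i})=O(\lambda^{10\ell})$.

For any other large term, $\ell\le6Bn_i$ and so $n_i^*\le6n_i$. It is negligible unless $|t|-L_i+\operatorname{lag}<\ell+18n_i$. Call the terms satisfying this inequality *main*. They obey

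$$\ell-n_i\le|t|<\ell+L_i+18n_i,\qquad\operatorname{lag}<L_i+19n_i.\tag{5}$$

In particular they are present at both $z$ and $Sz$.

If $i\ge1$, then (5) also gives $\ell\ge Bn_i/4$. So main terms occur at no more than five consecutive levels. On each side, $t>0$ or $t\le0$, those of one level lie among $q^2+20$ consecutive windows. Their labels on one side are therefore distinct.

It remains to count them. By (5), a main term satisfies

$$\theta(W)\le\ell+Bn_i/q,\qquad\theta(W^*)\ge\ell-Bn_i/q .$$

Put $f_0=1$ and $f_i=\min\big(1,(\ell/(Bn_i)-1)_+\big)$ for $i\ge1$. Among any $2q$ consecutive windows of level $i$, the indices of both $W$ and $W^*$ are equidistributed modulo $q$. So the first inequality holds for a fraction at most $f_i+2/q$ of them, and the second for a fraction at most $1-f_{i+1}+2/q$.

Since $f_{i+1}>0$ implies $f_i=1$, both inequalities hold for a fraction at most $f_i-f_{i+1}+2/q$. The differences $f_i-f_{i+1}$ are nonnegative and sum to at most one. Each side therefore has at most

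$$(q^2+2q)(1+10/q)\le D$$

main terms. At most one of all the main terms has $|t|<m/4$, so their directions form an admissible family.

### Step 4: the main small terms are orthogonal

A small term is negligible in each of the following cases.

- **(a)** $W$ is inner and $\ell\ge10Bn_i$. The difference is then $O(\lambda^{K\ell-(E+1)n_i})=O(\lambda^{K\ell/2})$.
- **(b)** $i\ge1$ and $Bn_i\ge2\ell$. Then $n_i^*=n_i$ and $b_i\ge\ell+3n_i$.
- **(c)** $|t|\ge15Bn_i$ and (a) fails. Then $\ell\le|t|+n_i$, so $n_i^*\le17n_i$. The exponent of the weight is at least $\ell-n_i+7\nu Bn_i\ge\ell+51n_i$.

Call the remaining small terms main. They are present at both $z$ and $Sz$. They have $\ell\le16Bn_i$, and either $i=0$ or $Bn_i<2\ell$. So they occur at no more than six consecutive levels and lie in distinct copies of $\mathbb R^{p'}$.

### Step 5: conclusion

Let $Y$ and $Y'$ be the contributions of the main terms and the clock to $\Delta\Phi$ and $\Delta(\Phi\circ S)$. The difference found in Step 2 is not negligible, so (3) gives $|Y|\ge\varphi/\kappa$. We compare $Y'$ with $Y$ in each of the three orthogonal parts.

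The clock is $o(1)$-slow. The weight of each main small term changes by a factor between $\lambda^{1+\nu}$ and $\lambda^{-1-\nu}$, so its relative change is at most $\varepsilon_*$.

For the large terms, let $V$ act as $\lambda^{-1}-1$ on the first $\mathbb R^D$ and as $\lambda-1$ on the second. On $\xi$, let it take the value belonging to the side of the term with $|t|<m/4$, or zero if there is none. Then $\|V\|=e^\eta-1$.

In one step, a lag changes by at most $\nu$ and a direction by at most $2\pi/m$. So a main difference $v\otimes y$ changes by $Vv\otimes y$, up to an error of at most $(2\nu\eta+o(1))|y|$. By (3), these errors sum to at most $2\eta/q+o(1)$ times the norm of the large part of $Y$.

Altogether $|Y'-Y|\le(\varepsilon_*+o(1))|Y|$. The negligible terms are $o(\varphi)$, so $\Phi$ is $(\varepsilon_*+o(1))$-slow and $|\Delta\Phi|\ge\varphi/(2\kappa)$. In particular $\Phi$ is injective.

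Now fix $m$. If $\ell>m$, then $|\Delta u_0|+|\Delta u_1|\le2\sqrt d\,\lambda^{K\ell}\le2\sqrt d\,\varphi$. If $\ell\le m$ or $I=0$, then $|\Delta\Phi|$ is bounded below. Lemma 1 therefore gives liftings with nonlinearity arbitrarily close to $\varepsilon_*$, in dimension

$$N_0=(2D+1)p+256Bp'+2+d .$$

The choice of $p$ and $p'$ gives

$$\limsup_{\eta\to0}\eta N_0\le(2+C/q)(h+2\delta)+512B\delta$$

with an absolute constant $C$. Given $\zeta>0$, take $q$ large and then $\delta$ small, so that the right side is below $2h+\zeta$. For large $N$, put $\eta=(2h+\zeta)/N$. Then $N_0\le N$, and we pad with zero coordinates. Hence

$$\limsup_{N\to\infty} N\varepsilon_N^{\rm lift}(T)\le(2h+\zeta)(1+2/q).$$

Since $\zeta$ is arbitrary and $q$ can be arbitrarily large, Theorem 1 follows. ∎

## 3. Proof of Theorem 2

Every dynamical system has a zero-dimensional principal extension [20], and such an extension has the same topological entropy. Take its inverse limit and multiply by the clock. This gives a homeomorphism $S$ of a zero-dimensional compact space $Z$, of entropy $h$, with both $T$ and the clock as factors. Write $Z_n=\{\omega\equiv0\bmod n\}$.

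Let $M=\lfloor(N-4)/2\rfloor$, so that $M\ge(N-5)/2$. Fix $\varepsilon$ with $e^{h/M}-1<\varepsilon<1$. Choose $\lambda$ with $e^{h/M}<\lambda^{-1}<1+\varepsilon$, and put $\alpha=\lambda^{-1}-1$. By Lemma 1 it suffices to construct an $\varepsilon$-slow embedding of $Z$ in

$$H^+\oplus H^-,\qquad H^\pm=\mathbb R^M\oplus\mathbb R\mathbf e_\pm\oplus\mathbb R\mathbf f_\pm .$$

Let $J$ act as $\lambda^{-1}$ on $H^+$ and as $\lambda$ on $H^-$, so that $\|J-\mathrm{Id}\|=\alpha$. Fix an integer $\tau\ge\pi/(2\alpha)$ and a power of two $m\ge4\tau$ with $\lambda^{m-2\tau}\le1/100$.

Say that $f$ *determines* $f'$ if $\Delta f=0$ implies $\Delta f'=0$. We use two facts.

1. A function that is slow with constant below one determines all its time shifts.
2. If a continuous $f$ determines a locally constant $\psi$, then by compactness $|\Delta f|$ is bounded below on pairs with $\Delta\psi\ne0$. On those pairs, a uniformly small perturbation of $f$ keeps $\Delta f\neq0$ and changes $|\Delta\dot f|/|\Delta f|$ arbitrarily little.

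Write $\Sigma^\pm P=\sum_{t\ge0}\lambda^tP\circ S^{\pm t}$. Call $\Phi$ *reduced* if

$$\Phi=\Psi+\Sigma^+P^++\Sigma^-P^-$$

and the following hold for some power of two $n\ge m$:

- $\Psi$ and $P^\pm$ are locally constant, and $P^\pm$ vanishes off $Z_n$.
- On $Z_n$, the values of $P^\pm$ lie in the unit ball of $\mathbb R^M\subset H^\pm$, and distinct values are at least $13\lambda^n$ apart.
- $\Phi$ determines $\Psi$, $P^\pm$ and $\omega\bmod n$.

**Lemma 4.** *Let $\alpha\le\alpha'<\alpha''<1$. Let $\Phi$ be reduced and $\alpha'$-slow, and let $\chi$ be the indicator of a clopen subset of $Z_m$. Then $\Phi$ can be uniformly approximated by reduced $\alpha''$-slow functions that determine $\Phi$ and $\chi$.*

*Proof.* **Adding $\chi$.** Set $v(t)=\lambda^{t-\tau}\mathbf e_+$ for $t\ge\tau$, and $v(t)=\lambda^{|t|-\tau}\mathbf e_-$ for $t\le-\tau$. In between, let $v$ traverse the quarter circle at constant speed. Put $\Theta=\sum_{t\in\mathbb Z}v(t)\,\chi\circ S^t$.

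Consider a pair with the same clock modulo $m$. If $\Delta(\chi\circ S^t)=0$ for $-\tau<t\le\tau$, then $\Delta\dot\Theta=(J-\mathrm{Id})\Delta\Theta$. Otherwise exactly one such $t$ contributes a unit vector, and the norms of the other terms sum to at most $1/4$. Then $|\Delta\Theta|\ge3/4$ and $|\Delta\dot\Theta|\le\alpha/2+\alpha/4$. So on these pairs $\Theta$ is $\alpha$-slow and determines $\chi$.

Let $s$ be a large multiple of $m$, and let $n'\ge n$ be a power of two to be chosen later. Define

$$\Phi_1=\Phi+\lambda^{\tau+s}\big(\Theta+\exp(2\pi\mathrm i\,\omega/n')\big),$$

with the exponential placed in the plane of $\mathbf f_+,\mathbf f_-$.

Suppose a pair agrees in $\Psi$, $\Psi\circ S$ and $\omega\bmod n$. Then the differences of the three summands lie in orthogonal subspaces, both at $z$ and at $Sz$, and each obeys the $\alpha'$-slow inequality. On all other pairs, fact 2 applies. So for large $s$, independently of $n'$, the function $\Phi_1$ is close to $\Phi$ and slow with constant below $\alpha''$. It determines $\Phi$, $\chi$ and $\omega\bmod n'$.

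**Forming longer blocks.** Put $p^\pm=P^\pm+(\chi\circ S^{\mp s})\,\mathbf e_\pm$. Let $Q^\pm=\sum_{0\le t<n'}\lambda^tp^\pm\circ S^{\pm t}$ on $Z_{n'}$, and $Q^\pm=0$ elsewhere. Regrouping the series gives

$$\Phi_1=\Psi_1+\Sigma^+Q^++\Sigma^-Q^-$$

with $\Psi_1$ locally constant. The function $\Phi_1$ determines $\Psi_1$ and $Q^\pm$.

We have $|Q^\pm|\le2$. Distinct values on $Z_{n'}$ are at least $10\lambda^{n'}$ apart. To see this, consider the first term that differs in one of the two components. It gives a lower bound of $\lambda^{n'-n}\big(13\lambda^n-2\lambda^n/(1-\lambda^n)\big)$ in $\mathbb R^M$, or of $\lambda^{n'-m}/2$ along $\mathbf e_\pm$.

For fixed $s$, the number of values of $Q^\pm$ is at most $e^{(h+o(1))n'}$. The unit ball of $\mathbb R^M$ contains at least $(13\lambda^{n'})^{-M}$ points that are $13\lambda^{n'}$ apart. Since $\lambda^{-M}>e^h$, for large $n'$ we can assign distinct such points to the values of $Q^\pm$ on $Z_{n'}$. Call the resulting function $\widetilde P^\pm$, again zero off $Z_{n'}$.

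**Freeing the extra coordinates.** Move the values of $Q^\pm$ continuously to their assigned points. First translate them all by $2\mathbf f_\pm$. Then move them one at a time: down to height $1$, horizontally, and down to height $0$. Throughout, they stay in the ball of radius $3$ and remain $10\lambda^{n'}$ apart.

Sampling this motion gives functions $Q_t^\pm$, $t\ge0$, that vanish off $Z_{n'}$. They equal $Q^\pm$ for $t\le t_1$, equal $\widetilde P^\pm$ for all large $t$, and satisfy $|Q_{t+1}^\pm-Q_t^\pm|\le\sigma$. Here $t_1$ can be arbitrarily large and $\sigma$ arbitrarily small. Define

$$\Phi_2=\Psi_1+\sum_\pm\sum_{t\ge0}\lambda^tQ_t^\pm\circ S^{\pm t}.$$

Then $\Phi_2\to\Phi_1$ uniformly as $t_1\to\infty$. Fact 2 handles pairs that differ in $\Psi_1$, $\Psi_1\circ S$, $Q^+$, $Q^-\circ S$ or $\omega\bmod n'$.

For any other pair, let $t_\pm\le\infty$ be the first $t\ge0$ with $\Delta(Q^\pm\circ S^{\pm t})\ne0$. The $H^\pm$ component of $\Delta\Phi_2$ has norm at least

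$$\lambda^{t_\pm}\Big(10\lambda^{n'}-\frac{6\lambda^{n'}}{1-\lambda^{n'}}\Big)\ge3\lambda^{n'+t_\pm}.$$

Shifting the series shows that the $H^\pm$ component of $\Delta(\Phi_2\circ S)-J\Delta\Phi_2$ has norm at most $2\sigma\lambda^{t_\pm-1}/(1-\lambda)$. So $\Phi_2$ is $\alpha''$-slow for small $\sigma$, and it determines $\Phi_1$.

Finally, $\Phi_2-\Sigma^+\widetilde P^+-\Sigma^-\widetilde P^-$ is locally constant and determined by $\Phi_1$. Hence $\Phi_2$ is reduced. ∎

Start with $\exp(2\pi\mathrm i\,\omega/m)$ in the plane of $\mathbf f_\pm$, which is reduced and $\alpha$-slow. Enumerate the indicators $\chi_1,\chi_2,\dots$ of all clopen subsets of $Z_m$. Apply Lemma 4 successively, keeping the slowness constants below $\varepsilon$.

By fact 2, we can take the changes so small that the sequence converges uniformly and the limit still determines every $\chi_j$. The limit is $\varepsilon$-slow, so it determines all time shifts of the $\chi_j$. These separate the points of $Z$, so the limit is an embedding. Together with (2), this proves Theorem 2. ∎

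## 4. Proofs of Theorem 3 and Proposition 4

**Proof of Theorem 3.** Put $\eta=\varepsilon/2$ and $\lambda=e^{-\eta}$, so that $\Lambda^{-1}\le\lambda$ and $e^\eta-1<\varepsilon$. Let $n_j=4^jm$ with $m$ a large power of two, and let $L=\lceil86\log\Lambda/\eta\rceil$. For $a\in[0,1]^d$ define

$$\phi_j(a)=\big(\exp(\mathrm i\,\lambda^{-ln_j/2}a_c)\big)_{1\le c\le d,\ 0\le l\le L}.$$

For large $m$, its Lipschitz constant is at most $\Lambda^{44n_j}$, and

$$|a-a'|\ge\Lambda^{-43n_j}\quad\Longrightarrow\quad|\phi_j(a)-\phi_j(a')|\ge\lambda^{n_j}.\tag{6}$$

Indeed, let $x$ be the largest coordinate difference, and take the largest $l\le L$ with $\lambda^{-ln_j/2}x\le1$. This phase difference is at least $\min(\lambda^{n_j/2},d^{-1/2})$.

For each $j\ge0$ and each $0<t<32n_j$ with $\omega-t\equiv0\pmod{n_j}$, form the term

$$\lambda^{n_j+|t-16n_j|}\,\phi_j(u_{-t}).$$

Place it in one of $64$ orthogonal copies of $\mathbb C^{d(L+1)}$, the one numbered $\big(j\bmod2,\ (\omega-t)/n_j\bmod32\big)$. Let $\Phi$ be the sum of these terms, together with the clock of Lemma 2 for $R_j=32n_j$ and $a_j=\lambda^{n_j/2}$. This function is continuous, causal and independent of $T$. All estimates below are uniform in $T$.

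Take two distinct points of $\widehat U_T\times\mathbb Z_2$ and put $\delta_t=|u_{-t}-u'_{-t}|$, so that $\delta_{t-1}\le\Lambda\delta_t$. Let $I$ be as in Lemma 2. Let $J$ be the least $j$ with $\delta_{15n_j}\ge\Lambda^{-42n_j}$, which is finite if $u\ne u'$. Put $k=\min(I,J)$.

At a level $j\le k-2$, every sample involved at $z$ or $Sz$ has $\delta_t\le\Lambda^{-27n_{k-1}}$. These levels therefore contribute $O(\Lambda^{-16n_{k-1}})=O(\lambda^{4n_k})$ in total. Levels above $k$ contribute $O(\lambda^{4n_k})$ because of their weights. So do the terms of levels $k-1$ and $k$ that appear or disappear between $z$ and $Sz$. Two cases remain.

- If $J<I$, level $k$ has a term with $15n_k<t\le16n_k$. For it $\delta_t\ge\Lambda^{-43n_k}$, so by (6) its difference is at least $\lambda^{3n_k}$. Keep the clock and the remaining terms of levels $k-1$ and $k$.
- If $I\le J$, then $|\Delta\mathcal C|\ge\lambda^{0.6n_k}$, while level $k$ contributes $O(\lambda^{n_k})$. Keep the clock and the remaining terms of level $k-1$.

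In both cases the discarded part is $o(1)$ times the kept part. The kept terms are mutually orthogonal and have the same weights and copies at both points. Each weight changes by a factor $\lambda^{\pm1}$, and the clock is $o(1)$-slow. Hence $\Phi$ is $(e^\eta-1+o(1))$-slow, and $|\Delta\Phi|\ge\lambda^{3n_k}/2$.

Fix $m$. If $k\ge1$, then $|\Delta u_0|+|\Delta u_1|\le(1+\Lambda)\lambda^{4n_k}$. If $k=0$, then $|\Delta\Phi|$ is bounded below. Lemma 1 now gives a lifting of nonlinearity at most $\varepsilon$ in dimension $128d(L+1)+2+d$, which is at most $C_0d\log\Lambda/\varepsilon$. ∎

**Proof of Proposition 4.** Put $\eta=\varepsilon/2$ and choose $0<\beta<1$ with $\Lambda^\beta\le e^{\eta/2}$. By Assouad's theorem [13], there are a map $\psi$ from $[0,1]^d$ to a Euclidean space and a constant $b$ with

$$|a-a'|^\beta\le|\psi(a)-\psi(a')|\le b\,|a-a'|^\beta .$$

Let $w_k=e^{-\eta|k|}$. Use states $x=(x^{-m},\dots,x^m)$ with $x^k\in w_k\psi([0,1]^d)$, and define

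$$g(u,x)^{-m}=w_m\psi(u),\qquad g(u,x)^{k+1}=(w_{k+1}/w_k)\,x^k .$$

This is a weighted delay line, so it has the unique solution property and is state-input invertible.

Along an orbit of $T$, the state is $x^k=w_k\psi(T^{-k}a)$, where $a=u_{n-m-1}$. This embeds $U$. Let $A$ shift the blocks cyclically, and consider the difference of $x_{n+1}-Ax_n$ between two orbits. All blocks but the first together have norm at most $(e^\eta-1)|\Delta x|$. The first has norm at most $2b\,e^{-\eta(m-1)/2}|\Delta x^0|$.

For large $m$ the total is at most $\varepsilon|\Delta x|$, and Kirszbraun's theorem supplies $\gamma$. ∎
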